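\documentclass[a4paper]{article}

\usepackage{amsmath, amssymb, amsthm, booktabs, enumitem}
\usepackage[a4paper]{geometry}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\setlist[enumerate,1]{label={(\alph*)}}

\begin{document}

\title{Threshold Calibration meets Quantile Calibration: \\ Exact Conditions for Equivalence}
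\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictive distribution can be checked by conditioning on its event probabilities or on its quantiles. Gneiting and Resin (2023) proved that the resulting notions, threshold calibration and quantile calibration, agree for continuous, strictly increasing forecasts that take countably many values. We replace countability by a condition that is necessary and sufficient, given the laws of the conditioning variables. Quantile calibration implies threshold calibration if, and only if, there is no interval of thresholds over which the laws of the forecast probabilities share a nonzero absolutely continuous minorant. The converse implication holds if, and only if, there is no interval of levels over which the laws of the forecast quantiles share a nonzero minorant. No smoothness is assumed, and the mass of the minorants bounds the calibration error in general. For a fixed forecast from a smooth parametric model, we give an exact criterion in terms of crossing distribution functions. For ordinal outcomes, we determine the laws under which conditional exceedance probability calibration implies threshold calibration. This implication always holds with three categories and can fail with four.
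\end{abstract}

\section{Introduction}

A forecast is calibrated if the outcomes are statistically compatible with it. For real-valued outcomes, the traditional requirements are probabilistic and marginal calibration (Dawid, 1984; Gneiting et al., 2007). Each has a conditional refinement. Conditional exceedance probability (CEP) calibration (Mason et al., 2007) and quantile calibration condition on a predictive quantile, whereas threshold calibration (Henzi et al., 2021) conditions on a predictive probability. These notions enter score decompositions (Arnold et al., 2024) and conformal prediction (Allen et al., 2025), and one would like to know when a guarantee of one type yields a guarantee of the other.

The central result on this question is Theorem 2.16 of Gneiting and Resin (2023). It shows that the three conditional notions coincide if the forecast takes values in a \emph{countable} set of continuous, strictly increasing cumulative distribution functions (CDFs) with common support. Those authors conjectured that countability can be dropped, and that CEP calibration always implies threshold calibration. Arnold and Ziegel (2025) introduced isotonic calibration, which implies both threshold and quantile calibration. Resin et al.\ (2026) showed that CEP calibration implies a weak form of quantile calibration, and that for discrete outcomes this weak form does not imply marginal calibration. Their updated hierarchy retains the countability assumption, and lists the implications from CEP calibration to threshold and marginal calibration as conjectures.

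\begin{figure}[t]
\centering
\begin{tabular}{lcc}
\toprule
& No quantile overlap & Quantile overlap \\
\midrule
No probability overlap & QC $\Leftrightarrow$ TC & QC $\Rightarrow$ TC, \quad TC $\not\Rightarrow$ PC \\[1mm]
Probability overlap & TC $\Rightarrow$ QC, \quad QC $\not\Rightarrow$ MC & QC $\not\Rightarrow$ MC, \quad TC $\not\Rightarrow$ PC \\
\bottomrule
\end{tabular}
\caption{The four regimes of Theorem \ref{th:main}, for continuous, strictly increasing forecasts with prescribed one-dimensional laws. In all of them, quantile calibration (QC) implies probabilistic calibration (PC), and threshold calibration (TC) implies marginal calibration (MC). The countable case lies in the upper left cell. \label{fig:regimes}}
\end{figure}

In this paper, we determine when the implications hold. Section \ref{sec:main} introduces two properties of the one-dimensional laws of a forecast, which we call probability overlap and quantile overlap. Our main result, Theorem \ref{th:main}, shows that each is the only obstruction to one direction of the equivalence. Figure \ref{fig:regimes} displays the resulting four regimes, all of which occur. In particular, the conjectures fail in general, while the equivalence extends to all classes of forecasts of zero length, and to certain forecasts with absolutely continuous one-dimensional laws.

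Section \ref{sec:models} gives exact criteria in two further settings, namely, for a single forecast from a smooth parametric model, and for ordinal or count outcomes. Section \ref{sec:discussion} discusses the scope of the results, and Appendix \ref{app:lemma} proves a technical lemma.

\section{Conditional calibration and overlap} \label{sec:main}

We write $\cL(X)$ for the law of $X$, $\lambda$ for Lebesgue measure, and $\Phi$ for the standard normal CDF. For a signed measure $\nu$, we let $|\nu|$ be its variation measure and $\|\nu\|$ the total mass of $|\nu|$. Inequalities between measures are understood setwise.

\subsection{Prediction spaces and notions of calibration}

As in Gneiting and Ranjan (2013), a probability measure $\Q$ governs a random CDF $F$, a real-valued outcome $Y$, and a standard uniform variable $U$ that is independent of $(F,Y)$. For $\alpha \in (0,1)$ let $q_\alpha = \inf\{t : F(t) \geq \alpha\}$, so that
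\begin{equation} \label{eq:switch}
\{q_\alpha \leq t\} = \{F(t) \geq \alpha\}.
\end{equation}
The probability integral transform (PIT) is $Z = F(Y-) + U(F(Y) - F(Y-))$.

The forecast is \emph{threshold calibrated} if $\Q(Y \leq t \mid F(t)) = F(t)$ almost surely for every $t \in \real$, and \emph{CEP calibrated} if $\Q(Z \leq \alpha \mid q_\alpha) = \alpha$ almost surely for every $\alpha \in (0,1)$. The first property implies \emph{marginal calibration}, which means that $\Q(Y \leq t) = \E[F(t)]$ for all $t$. The second implies \emph{probabilistic calibration}, which means that $Z$ is uniform. As in Resin et al.\ (2026), the forecast is \emph{quantile calibrated} if
\[
\Q(Y < q_\alpha \mid q_\alpha) \leq \alpha \leq \Q(Y \leq q_\alpha \mid q_\alpha)
\quad \text{almost surely, for every } \alpha \in (0,1).
\]

\begin{assumption} \label{as:csi}
There is an open interval $S \subseteq \real$ such that, almost surely, $F$ maps $S$ homeomorphically onto $(0,1)$.
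\end{assumption}

Under Assumption \ref{as:csi}, quantile and CEP calibration are the same property, and we use this without further mention. Indeed, $\{Y \leq q_\alpha\} = \{Z \leq \alpha\}$ and $\{Y < q_\alpha\} = \{Z < \alpha\}$, and either notion forces $Z$ to be uniform. Gneiting and Resin (2023) use a set-valued definition of quantile calibration. By their Theorem 2.16(a), it also agrees with CEP calibration when the conditional laws of $Y$ are continuous and strictly increasing on $S$. This covers all continuous outcomes constructed below, as their conditional densities with respect to the forecast lie in $[\frac12, \frac32]$.

\subsection{Overlap and calibration error}

Miscalibration is recorded by the signed measures
\[
\nu_t(C) = \E\big[(\one\{Y \leq t\} - F(t)) \, \one\{F(t) \in C\}\big], \qquad
\rho_\alpha(C) = \E\big[(\one\{Z \leq \alpha\} - \alpha) \, \one\{q_\alpha \in C\}\big].
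\]
Threshold calibration says that every $\nu_t$ vanishes, and CEP calibration says that every $\rho_\alpha$ vanishes. Clearly $|\nu_t| \leq \cL(F(t))$ and $|\rho_\alpha| \leq \cL(q_\alpha)$, and the norms are the mean absolute calibration errors,
\[
\|\nu_t\| = \E \, \big|\Q(Y \leq t \mid F(t)) - F(t)\big|, \qquad
\|\rho_\alpha\| = \E \, \big|\Q(Z \leq \alpha \mid q_\alpha) - \alpha\big|.
\]
The two families are linked by the signed measure $\Delta = \cL(Y,Z) - \cL(q_U,U)$ on $\real \times [0,1]$.

\begin{lemma} \label{le:link}
\mbox{}
\begin{enumerate}
\item If $F$ is CEP calibrated, then $\nu_t = \Delta((-\infty,t] \times \cdot\,)$ and $|\nu_t| \leq \lambda$ for all $t$.
\item If $F$ is threshold calibrated and Assumption \ref{as:csi} holds, then $\rho_\alpha = \Delta(\,\cdot \times [0,\alpha])$ for all $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t \in \real$ and $\alpha \in (0,1)$. If $F(t) < \alpha$, then $Y \leq t$ implies $Z \leq \alpha$. If $F(t) \geq \alpha$, then $Y > t$ implies $Z \geq \alpha$. Here equality has probability zero in case (a), where $Z$ is uniform, and is impossible in case (b). Thus, almost surely,
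\[
\one\{Y \leq t, Z \leq \alpha\} - \min(F(t),\alpha) =
\begin{cases}
\one\{Y \leq t\} - F(t), & F(t) < \alpha, \\
\one\{Z \leq \alpha\} - \alpha, & F(t) \geq \alpha.
\end{cases}
\]
Taking expectations and using \eqref{eq:switch}, we obtain
\[
\Delta((-\infty,t] \times [0,\alpha]) = \nu_t([0,\alpha)) + \rho_\alpha((-\infty,t]).
\]
Part (b) follows at once. In case (a), $\Delta((-\infty,t] \times \cdot\,)$ is a difference of two measures that are at most $\lambda$, so its variation is at most $\lambda$. By the last display it agrees with $\nu_t$ on $[0,1)$. Both assign the value $\Q(Y \leq t) - \E[F(t)]$ to $[0,1]$, so they are equal.
\end{proof}

The lemma shows that, once one type of error vanishes, the other is right-continuous in total variation. The remaining error can therefore only occupy a part of the conditioning law that persists when the threshold or level moves. This suggests a definition that resembles Doeblin's minorization condition for Markov chains.

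\begin{definition} \label{def:overlap}
Let $o_{\rm P}(t)$ be the supremum of $\kappa(\real)$ over all measures $\kappa \leq \lambda$ such that, for some $\delta > 0$,
\[
\kappa \leq \cL(F(u)) \quad \text{for all } u \in [t,t+\delta].
\]
Let $o_{\rm Q}(\alpha)$ be the supremum of $\kappa(\real)$ over all measures $\kappa$ such that, for some $\delta \in (0,1-\alpha)$,
\[
\kappa \leq \cL(q_\beta) \quad \text{for all } \beta \in [\alpha,\alpha+\delta].
\]
The forecast has \emph{probability overlap} if $o_{\rm P}(t) > 0$ for some $t$, and \emph{quantile overlap} if $o_{\rm Q}(\alpha) > 0$ for some $\alpha$.
\end{definition}

\begin{proposition} \label{pr:bound}
\mbox{}
\begin{enumerate}
\item If $F$ is CEP calibrated, then $\|\nu_t\| \leq o_{\rm P}(t)$ for all $t$.
\item If $F$ is threshold calibrated and Assumption \ref{as:csi} holds, then $\|\rho_\alpha\| \leq o_{\rm Q}(\alpha)$ for all $\alpha$.
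\end{enumerate}
\end{proposition}

\begin{proof}
For part (a), let $r_\delta = |\Delta|((t,t+\delta] \times \cdot\,)$. For $u \in [t,t+\delta]$, Lemma \ref{le:link} gives
\[
|\nu_t| \leq |\nu_u| + r_\delta \leq \cL(F(u)) + r_\delta.
\]
Hence the positive part $\kappa = (|\nu_t| - r_\delta)^+ \leq \lambda$ is admissible in Definition \ref{def:overlap}, and $o_{\rm P}(t) \geq \|\nu_t\| - \|r_\delta\|$. Now $\|r_\delta\| \to 0$ as $\delta \downarrow 0$. Part (b) follows in the same way with $r_\delta = |\Delta|(\,\cdot \times (\alpha,\alpha+\delta])$.
\end{proof}

Part (a) applies to arbitrary CDFs, with atoms and flat pieces allowed. So CEP calibration implies threshold calibration whenever there is no probability overlap.

\subsection{Necessary and sufficient conditions}

We call a random CDF $\tilde F$ a \emph{rearrangement} of $F$ if $\cL(\tilde F(t)) = \cL(F(t))$ for every $t$. By \eqref{eq:switch}, the laws of the quantiles then agree as well, and so do the functions $o_{\rm P}$ and $o_{\rm Q}$. Let $\cR(F)$ be the class of all pairs $(\tilde F,\tilde Y)$, on any prediction space, where $\tilde F$ is a rearrangement of $F$ that satisfies Assumption \ref{as:csi} and $\tilde Y$ is an arbitrary outcome.

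\begin{theorem} \label{th:main}
Let $F$ satisfy Assumption \ref{as:csi}.
\begin{enumerate}
\item The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $F$ has no probability overlap.
\item Throughout $\cR(F)$, quantile calibration implies threshold calibration.
\item Throughout $\cR(F)$, quantile calibration implies marginal calibration.
\end{enumerate}
\item The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $F$ has no quantile overlap.
\item Throughout $\cR(F)$, threshold calibration implies quantile calibration.
\item Throughout $\cR(F)$, threshold calibration implies probabilistic calibration.
\end{enumerate}
\end{enumerate}
In particular, CEP, quantile, and threshold calibration are equivalent throughout $\cR(F)$ if, and only if, $F$ has overlap of neither type.
\end{theorem}

The main task is to turn an arbitrary overlap, however irregular, into a counterexample. We start from the classical quantile process, which realizes given one-dimensional laws by holding a uniform rank fixed (see Boubel and Juillet, 2022). The next lemma, proved in Appendix \ref{app:lemma}, shows that overlap leaves room for the rank to move.

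\begin{lemma} \label{le:move}
Let $(X_s)_{s \in \cS}$ be a random increasing homeomorphism from an open interval $\cS$ onto an open interval $\cX$, with inverse $(X^{-1}_x)_{x \in \cX}$. Put
\[
H(s,x) = \Q(X_s \leq x), \qquad R(w,s) = \inf\{x : H(s,x) \geq w\}.
\]
Suppose that a nonzero measure $\kappa$ satisfies $\kappa \leq \cL(X^{-1}_x)$ for all $x$ in a nonempty open interval $J \subseteq \cX$. Then there are $s_0 < s_1$ in $\cS$, $x_1 < x_2$ in $J$, $w_0 < w_1$ in $(0,1)$, and $c \in (0,\frac12)$ with the following properties.
\begin{enumerate}
\item The function $k(s) = c \, \kappa([s_0,s_1] \cap (-\infty,s])$ is continuous, $\eta = k(s_1)$ is positive, and
\begin{equation} \label{eq:box}
w_0 + \eta < H(s,x_1) \leq H(s,x_2) < w_1 - \eta \quad \text{for } s \in [s_0,s_1].
\end{equation}
\item Let $(W_s)_{s \in \cS}$ be a process with values in $(0,1)$ such that every $W_s$ is uniform. Suppose that each path either is constant, or stays in $[w_0,w_1]$ and satisfies $|W_s - W_{s'}| \leq |k(s) - k(s')|$ for all $s,s'$. Then $\tilde X_s = R(W_s,s)$ has the law of $X_s$ for every $s$, and $\tilde X$ is almost surely an increasing homeomorphism from $\cS$ onto $\cX$.
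\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
In both parts, (i) implies (ii) by Proposition \ref{pr:bound}, and (ii) implies (iii) by taking expectations. It remains to show that (iii) fails in the presence of overlap.

\emph{The rank process.} We use the same process in both parts. In the notation of Lemma \ref{le:move}, let $\ell = w_1 - w_0$. Take an event $B$ of probability $\ell$ and an independent variable $V$ that is uniform on $(-\ell,\ell)$. Let $V_s \in (-\ell,\ell]$ equal $V + k(s)$ modulo $2\ell$. On $B$, put
\[
W_s = w_0 + |V_s|.
\]
Off $B$, let $W_s$ be constant in $s$ and uniform on $(0,1) \setminus [w_0,w_1]$. Since $|V_s|$ is the distance from $V + k(s)$ to $2\ell\mathbb{Z}$, this process meets the conditions of Lemma \ref{le:move}(b). Furthermore, $B = \{W_s \in [w_0,w_1]\}$, and on $B$ the two signs of $V_s$ are equally likely given $W_s$. Let $\cW$ be the $\sigma$-algebra generated by $V$ and the process $W$.

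\emph{Part (a).} Suppose that $F$ has probability overlap. Then a nonzero $\kappa \leq \lambda$ lies below $\cL(F(t))$ for all $t$ in an open interval $J$. As $F(t) \in \{0,1\}$ off $S$, we have $J \subseteq S$. Apply Lemma \ref{le:move} to $X_\alpha = q_\alpha$, whose inverse is $F$. Then $\tilde q_\alpha = R(W_\alpha,\alpha)$ is the quantile function of a rearrangement $\tilde F$ that satisfies Assumption \ref{as:csi}. Let
\[
D_\alpha = \one_B \, e(\alpha) \sin(\pi V_\alpha / \ell), \qquad e(\alpha) = \varepsilon \alpha (1-\alpha).
\]
The function $k$ is Lipschitz because $\kappa \leq \lambda$. So for small $\varepsilon > 0$, all paths of $D$ are $\frac12$-Lipschitz, and $\alpha + D_\alpha$ is a CDF on $(0,1)$. Let $\tilde Z$ have this conditional CDF given $\cW$, and put $\tilde Y = \tilde q_{\tilde Z}$, so that $\tilde Z$ is the PIT. By the symmetry of the sign, $\E[D_\alpha \mid W_\alpha] = 0$. As $\tilde q_\alpha$ is a function of $W_\alpha$, the forecast $\tilde F$ is quantile calibrated.

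At every $\alpha$ where $k$ is differentiable, the same symmetry gives
\[
\E[D'_\alpha \mid W_\alpha] = \one_B \, e(\alpha) \, k'(\alpha) \, \frac{\pi}{\ell} \cos \frac{\pi(W_\alpha - w_0)}{\ell}.
\]
Since $\{\tilde q_\alpha \leq x_1\} = \{W_\alpha \leq H(\alpha,x_1)\}$ and $W_\alpha$ is uniform,
\begin{align*}
\Q(\tilde Y \leq x_1) - \E[\tilde F(x_1)]
& = \int_0^1 \E\big[D'_\alpha \, \one\{W_\alpha \leq H(\alpha,x_1)\}\big] \dd\alpha \\
& = \int_{s_0}^{s_1} e(\alpha) \sin \frac{\pi(H(\alpha,x_1) - w_0)}{\ell} \dd k(\alpha).
\end{align*}
By \eqref{eq:box} this is strictly positive, and so marginal calibration fails.

\emph{Part (b).} Suppose that $F$ has quantile overlap. Apply Lemma \ref{le:move} to $X_t = F(t)$ for $t \in S$, whose inverse is the quantile function. Then $\tilde F(t) = R(W_t,t)$ defines a rearrangement that satisfies Assumption \ref{as:csi}. Now $k$ may be singular, so we choose the outcome differently. Let
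\[
A = \one_B \, (\one\{V > -\eta\} - \one\{V \leq -\eta\}),
\]
and note that $\E[A] = \eta$. Let $e \geq 0$ be a nonzero $\frac12$-Lipschitz function that vanishes outside $(x_1,x_2) \subset (0,1)$. Given $\cW$, let $\tilde Z$ have conditional CDF $\alpha + A e(\alpha)$, and put $\tilde Y = \tilde F^{-1}(\tilde Z)$. Then $\Q(\tilde Z \leq \alpha) = \alpha + \eta e(\alpha)$, so probabilistic calibration fails.

Threshold calibration is trivial at $t \notin S$. For $t \in S$,
\[
\Q(\tilde Y \leq t \mid W_t) = \tilde F(t) + e(\tilde F(t)) \, \E[A \mid W_t],
\]
and it suffices to show that the last product vanishes almost surely. This is clear off $B$. On $B$, the variable $v = W_t - w_0$ lies in $(0,\ell)$ almost surely, and there are three cases.
\begin{itemize}
\item If $\eta - k(t) < v < \ell - k(t)$, then given $W_t$ the variable $V$ takes the values $v - k(t) \in (-\eta,\ell)$ and $-v - k(t) \in (-\ell,-\eta)$ with equal probability. Hence $\E[A \mid W_t] = 0$.
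\item If $0 < v \leq \eta - k(t)$, then $t < s_1$ and $W_t \leq w_0 + \eta < H(s_1,x_1) \leq H(t,x_1)$. Hence $\tilde F(t) \leq x_1$ and $e(\tilde F(t)) = 0$.
\item If $\ell - k(t) \leq v < \ell$, then $t > s_0$ and $W_t \geq w_1 - \eta > H(s_0,x_2) \geq H(t,x_2)$. Hence $\tilde F(t) > x_2$ and $e(\tilde F(t)) = 0$.
\end{itemize}
Thus $\tilde F$ is threshold calibrated.
\end{proof}

The counterexamples can be made to agree with $F$ with probability arbitrarily close to one. To do so, use $(\tilde F,\tilde Y)$ on an independent event of small probability, and otherwise issue $F$ and draw the outcome from it. This preserves the one-dimensional laws and multiplies all $\nu_t$ and $\rho_\alpha$ by the same positive factor.

\subsection{Consequences and examples}

Part (a) of the following result contains Theorem 2.16(b) of Gneiting and Resin (2023), since countable sets have zero length.

\begin{corollary} \label{co:small}
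Under Assumption \ref{as:csi}, CEP, quantile, and threshold calibration are equivalent in each of the following cases.
\begin{enumerate}
\item Almost surely, $F$ lies in a class $\cG$ of zero length, that is, of one-dimensional Hausdorff measure zero in the supremum norm.
\item Almost surely, $F = G_i(\,\cdot - \mu)$ for some $i \in \{1,\dots,n\}$ and $\mu \in K$. Here $G_1,\dots,G_n$ are fixed CDFs that are continuous and strictly increasing on $\real$, and $K \subset \real$ is closed and nowhere dense.
\end{enumerate}
\end{corollary}

\begin{proof}
We rule out both types of overlap. In case (a), for each $n$ cover $\cG$ by balls with centers $G_{n,i} \in \cG$ and radii $r_{n,i}$ such that $\sum_i r_{n,i} < 1/n$. The Borel set
\[
\Gamma = \bigcap_n \bigcup_i \, \{(t,\alpha) : |\alpha - G_{n,i}(t)| \leq r_{n,i}\}
\]
contains the graph of every member of $\cG$, and its vertical sections are Lebesgue null sets. So every $\cL(F(t))$ is singular, and there is no probability overlap. If $\kappa \leq \cL(q_\alpha)$ for all $\alpha$ in an open interval $J$, then $\kappa$ is concentrated on the horizontal section of $\Gamma$ at each $\alpha \in J$. Fubini's theorem gives $\kappa(\real) \lambda(J) \leq (\kappa \otimes \lambda)(\Gamma) = 0$.

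In case (b), the graph of $F$ lies in $\Gamma = \bigcup_i \{(t,\alpha) : t - G_i^{-1}(\alpha) \in K\}$. This set is closed in $\real \times (0,1)$, and all its horizontal and vertical sections are nowhere dense. Under overlap of either type, $\Gamma$ would contain the product of an interval and a point in the support of $\kappa$, which is impossible.
\end{proof}

\begin{example} \label{ex:regimes}
All four regimes in Figure \ref{fig:regimes} occur. Let $\mu$ be standard normal. A deterministic forecast has no overlap, and $\cN(\mu,1)$ has overlap of both types. For the mixed regimes, let $\psi$ be the Cantor function, extended to $\real$ by $\psi(x+1) = \psi(x) + 1$, and consider the random homeomorphism
\[
g(x) = x + \psi(x + \mu).
\]
For each $x$, the variable $g(x) - x$ is almost surely rational. Hence $\cL(g(x))$ is discrete, and it is singular with respect to $\cL(g(x'))$ if $x - x'$ is irrational. On the other hand, with $\psi^-(v) = \min\{u : \psi(u) \geq v\}$,
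\[
\Q(g^{-1}(y) \leq x) = \Phi(x - \psi^-(y-x)).
\]
The argument of $\Phi$ is bounded for $x,y \in [0,1]$ and grows at least as fast as $x$. So the laws $\cL(g^{-1}(y))$ for $y \in [0,1]$ dominate a common positive multiple of Lebesgue measure on $[0,1]$. It follows that $F = \Phi \circ g$ has quantile overlap only, whereas $F = \Phi \circ g^{-1}$ has probability overlap only. On $\cR(F)$, quantile calibration is strictly stronger than threshold calibration in the first case and strictly weaker in the second.
\end{example}

\section{Parametric models and ordinal outcomes} \label{sec:models}

\subsection{Smooth parametric models}

Theorem \ref{th:main} prescribes the one-dimensional laws of the forecast. In smooth models, we can give an exact criterion when the entire law of $F$ is prescribed and only the outcome varies.

\begin{assumption} \label{as:smooth}
The forecast is $F = F_\theta$, where $\theta$ has a continuous, strictly positive density $p$ on an open set $\Theta \subseteq \real^d$, which need not be connected. Each $F_\vartheta$ is a distribution on the open interval $S$. The map $(\vartheta,t) \mapsto F_\vartheta(t)$ is infinitely differentiable on $\Theta \times S$, and $f(\vartheta,t) = \partial_t F_\vartheta(t) > 0$.
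\end{assumption}

We call $(\vartheta,t)$ \emph{regular} if $\nabla_\vartheta F_\vartheta(t) \neq 0$. A \emph{crossing} is a pair of regular points $(\vartheta_1,t)$ and $(\vartheta_2,t)$ such that $F_{\vartheta_1}(t) = F_{\vartheta_2}(t)$ and $f(\vartheta_1,t) \neq f(\vartheta_2,t)$.

\begin{theorem} \label{th:smooth}
Let Assumption \ref{as:smooth} hold.
\begin{enumerate}
\item If there is no crossing, then quantile and threshold calibration of $F$ are equivalent for every outcome.
\item If there is a crossing, then for some outcome $F$ is threshold calibrated but not probabilistically calibrated, and for another it is quantile calibrated but not marginally calibrated.
\end{enumerate}
\end{theorem}

The mechanism is the Borel--Kolmogorov paradox, in the form of the vertical and horizontal window conditioning of Kac and Slepian (1959). The events $\{F(t) = \alpha\}$ and $\{q_\alpha = t\}$ coincide, but the associated conditional laws differ by a weight proportional to the slope $f$.

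\begin{proof}
Let $\Psi(\vartheta,t) = (t,F_\vartheta(t))$, which is a submersion exactly at the regular points, and let $D(\vartheta,t) = \Q(Y \leq t \mid \theta = \vartheta) - F_\vartheta(t)$. Consider the signed measures $\nu = \nu_t(\mathrm{d}\alpha) \dd t$ and $\rho = \rho_\alpha(\mathrm{d}t) \dd\alpha$ on bounded subsets of $S \times (0,1)$. For bounded measurable $h$ with bounded support, the substitution $\alpha = F_\vartheta(t)$ gives
\begin{equation} \label{eq:jacobian}
\int h \dd\nu = \iint (h \circ \Psi) \, D \, p \dd\vartheta \dd t, \qquad
\int h \dd\rho = \iint (h \circ \Psi) \, D \, f \, p \dd\vartheta \dd t.
\end{equation}

For part (a), let $N$ be the set of critical values of $\Psi$. It is $\sigma$-compact, and by Sard's theorem it has planar measure zero. As there is no crossing, $f = \phi \circ \Psi$ at all regular points, for a function $\phi > 0$ on their open image. This function is continuous because submersions have local sections. Set $\phi = 1$ elsewhere. By \eqref{eq:jacobian}, $\rho = \phi \, \nu$ off $N$.

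If $F$ is quantile calibrated, then $\rho = 0$, so $\nu$ vanishes off $N$. It also vanishes on $N$, since $|\nu_t| \leq \lambda$ by Lemma \ref{le:link}(a). Hence $\nu_t = 0$ for almost all $t \in S$, and by right-continuity for all $t \in S$. For $t \notin S$, the measure $\nu_t$ is concentrated on $\{0,1\}$ and thus vanishes, too.

If $F$ is threshold calibrated, then $\rho$ vanishes off $N$. Both $Y$ and $q_U$ have the absolutely continuous CDF $\E[F]$, so every $\rho_\alpha$ is absolutely continuous by Lemma \ref{le:link}(b). Hence $\rho$ vanishes on $N$ as well, and right-continuity gives $\rho_\alpha = 0$ for all $\alpha$.

For part (b), take a crossing with $f(\vartheta_1,t_0) < \gamma < f(\vartheta_2,t_0)$ and common image $z_0$ under $\Psi$. For $i = 1,2$, let $\chi_i \geq 0$ be smooth and positive at $(\vartheta_i,t_0)$, with compact support in a chart in which $\Psi$ is a coordinate projection. Choose the supports so small that $f < \gamma$ on the first and $f > \gamma$ on the second. Integration over the remaining coordinates shows that the image of $\chi_i \dd\vartheta \dd t$ under $\Psi$ has a smooth density $r_i$ with $r_i(z_0) > 0$. Let $\zeta \geq 0$ be smooth, with $\zeta(z_0) > 0$ and compact support in $\{r_1 r_2 > 0\}$, and put
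\[
b = \chi_2 \cdot \big((\zeta/r_2) \circ \Psi\big) - \chi_1 \cdot \big((\zeta/r_1) \circ \Psi\big).
\]
Then $\iint (h \circ \Psi) \, b = 0$ for every bounded measurable $h$, and in particular $\iint b = 0$. The function $(f - \gamma) \, b$ is continuous, nonnegative, and not identically zero.

Let $Y$ have conditional CDF $F_\theta + D(\theta,\cdot\,)$, where $D = \varepsilon b/p$ or $D = \varepsilon b/(fp)$. For small $\varepsilon > 0$ this is a CDF with density between $f/2$ and $3f/2$, because $b$ has compact support. The maps $t \mapsto \nu_t$ and $\alpha \mapsto \rho_\alpha$ are weakly continuous by dominated convergence.

For the first choice, \eqref{eq:jacobian} gives $\nu = 0$ and hence threshold calibration, whereas
\[
\int_0^1 (\Q(Z \leq \alpha) - \alpha) \dd\alpha = \varepsilon \iint f \, b = \varepsilon \iint (f - \gamma) \, b > 0.
\]
For the second choice, it gives $\rho = 0$ and hence quantile calibration, whereas
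\[
\int_S (\Q(Y \leq t) - \E[F(t)]) \dd t = \varepsilon \iint \Big(\frac{1}{f} - \frac{1}{\gamma}\Big) b < 0. \qedhere
\]
\end{proof}

\begin{example}
Let $F = \cN(\mu,\sigma^2)$, with parameters distributed as in Assumption \ref{as:smooth}.
\begin{enumerate}
\item If only $\mu$ varies, or only $\sigma$, there is no crossing and the equivalence holds. In the second case the CDFs meet at their common median, but not at regular points.
\item If $(\mu,\sigma)$ ranges over an open subset of the upper half-plane, then any two members with different variances yield a crossing, and both implications fail.
\item Both implications also fail if $\sigma$ is uniform on $\{1,2\}$ and $\mu$ is independent and uniform on an interval. Here $\Theta$ is a union of two intervals, and the class of forecasts can have arbitrarily small length. So zero length in Corollary \ref{co:small}(a) cannot be replaced by any positive bound. If instead $\mu$ is uniform on a Cantor set of positive measure, the equivalence holds by Corollary \ref{co:small}(b), although every $F(t)$ and every $q_\alpha$ has a density.
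\end{enumerate}
\end{example}

\subsection{Ordinal and count outcomes}

Now let the outcome take values in $\{1,\dots,m\}$, where $2 \leq m \leq \infty$ and $m = \infty$ stands for the positive integers. We call a forecast \emph{positive} if it is concentrated on this set and almost surely assigns positive mass to every category. A law has a \emph{uniform component} if it dominates a positive multiple of Lebesgue measure on some nonempty open interval.

\begin{theorem} \label{th:ordinal}
For a positive forecast $F$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item None of the laws $\cL(F(j))$ with $2 \leq j \leq m-2$ has a uniform component.
\item For every positive rearrangement of $F$ and every outcome, CEP calibration implies threshold calibration.
\item For every positive rearrangement of $F$ and every outcome, CEP calibration implies marginal calibration.
\end{enumerate}
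\end{theorem}

\begin{proof}
Write $P_i = F(i)$ and $D_i = \Q(Y \leq i \mid F) - P_i$, so that $P_0 = D_0 = 0$. Then $\Q(Z \leq \alpha \mid F) - \alpha = D(\alpha)$, where $D(\cdot)$ interpolates the points $(P_i,D_i)$ linearly. Thus CEP calibration means that
\begin{equation} \label{eq:cells}
\E\big[D(\alpha) \, \one\{P_{i-1} < \alpha \leq P_i\}\big] = 0 \quad \text{for all } i \text{ and all } \alpha \in (0,1).
\end{equation}
By the tower property, the criterion is unchanged if $D_i$ is defined by conditioning on further variables along with $F$.

Assume (i) and CEP calibration. For $i = 1$, condition \eqref{eq:cells} says that $\int_{[\alpha,1)} x^{-1} \dd\nu_1(x) = 0$ for all $\alpha$, whence $\nu_1 = 0$. If $m$ is finite, the case $i = m$ says that $\int_{(0,\alpha)} (1-x)^{-1} \dd\nu_{m-1}(x) = 0$ for all $\alpha$, whence $\nu_{m-1} = 0$. For $2 \leq j \leq m-2$, let
\[
a_-(\alpha) = \E\left[\frac{\one\{Y \leq j, \; P_{Y-1} < \alpha < P_Y\}}{P_Y - P_{Y-1}}\right],
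\]
and define $a_+$ likewise with $Y > j$. These are densities of $\Q(Y \leq j, Z \in \cdot\,)$ and $\Q(Y > j, Z \in \cdot\,)$. They are lower semicontinuous by Fatou's lemma, and they sum to one almost everywhere. With $a_0(\alpha) = \Q(P_j \geq \alpha)$, Lemma \ref{le:link}(a) shows that $\nu_j$ has density
\[
a_- - a_0 = 1 - a_0 - a_+ \quad \text{almost everywhere}.
\]
If $\nu_j \neq 0$, there is a continuity point of $a_0$ at which $a_- > a_0$ or $a_+ > 1 - a_0$. By semicontinuity, the density is bounded away from zero almost everywhere near this point. As $|\nu_j| \leq \cL(P_j)$, this contradicts (i). Hence (i) implies (ii), and clearly (ii) implies (iii).

Now suppose that $\cL(P_j)$ has a uniform component on an open interval $J_0$, where $2 \leq j \leq m-2$. Let $R_i$ be the quantile function of $P_i$, let $W$ be standard uniform, and start from $\tilde P_i = R_i(W)$. We claim that $\tilde P_{i-1} < \tilde P_i$ almost surely. Indeed, if $R_{i-1}(w) = R_i(w) = x$, then $\Q(P_{i-1} < x) \leq w \leq \Q(P_i \leq x)$, and so $\Q(P_{i-1} < x < P_i) = 0$. The $w$-quantile of $(P_{i-1} + P_i)/2$ equals $x$ as well, and by Lemma \ref{le:gap} such $w$ form a null set. If $m = \infty$, then $\tilde P_i \uparrow 1$ almost surely, because $P_i \uparrow 1$. So we have a positive rearrangement.

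Choose $w_*$ at which $R_{j-2},\dots,R_{j+2}$ are continuous and strictly ordered, and such that $R_j(w_*)$ lies in $J_0$ and is not an atom of $P_j$. Let $J \subseteq J_0$ be an open interval around $R_j(w_*)$. The set $\{w : R_j(w) \in J\}$ is an interval that contains $w_*$, and its length $\Q(P_j \in J)$ tends to zero as $J$ shrinks. So for short $J$, on the event $\{R_j(W) \in J\}$ the variables $\tilde P_{j-2},\dots,\tilde P_{j+2}$ lie in five fixed intervals at positive distance from each other, the middle one being $J$.

On this event, replace $\tilde P_j$ by an independent draw from $\cL(P_j \mid P_j \in J)$. The result is still a positive rearrangement. The law of the new draw is a mixture in which the uniform law on $J$ has positive weight. Let $B$ be the event that this component is used. Given $B$, the variable $\xi = \tilde P_j$ is uniform on $J$ and independent of the other $\tilde P_i$.

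Let $u \geq 0$ be smooth and nonzero with compact support in $J$, and put
\[
D_i = \one_B \, \big(u(\xi) + (\xi - \tilde P_i) \, u'(\xi)\big) \quad \text{for } |i-j| \leq 1,
\]
and $D_i = 0$ otherwise. If $u$ and $u'$ are small enough, then $\tilde P_i + D_i$ is a CDF in $i$, and we draw $\tilde Y$ from it. Marginal calibration fails because $\E[D_j] > 0$.

To verify \eqref{eq:cells}, condition on $B$ and the other $\tilde P_i$. For $\alpha \in [\tilde P_{j-1},\tilde P_{j+1}]$,
\[
D(\alpha) = \frac{\partial}{\partial \xi} \big[(\xi - \alpha) \, u(\xi)\big].
\]
This integrates to zero over $\{\xi \in J : \xi \geq \alpha\}$ and over $\{\xi \in J : \xi < \alpha\}$, which settles $i = j$ and $i = j+1$. It also shows that $D_{j-1}$ and $D_{j+1}$ have conditional mean zero. For $i = j-1$ and $i = j+2$, the integrand in \eqref{eq:cells} is one of these variables times a factor that does not involve $\xi$. For all other $i$ it vanishes. Hence CEP calibration holds, and (iii) fails.
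\end{proof}

For $m \leq 3$ condition (i) is vacuous, so CEP calibration implies threshold calibration for every positive forecast. For every $m \geq 4$, condition (i) fails if $F(2)$ is uniform on an interval, and so CEP calibration does not even imply marginal calibration.

\section{Discussion} \label{sec:discussion}

Threshold and quantile calibration each condition on one real variable at a time. Among hypotheses on the laws of these variables, Theorem \ref{th:main} identifies the weakest one under which each direction of the Gneiting--Resin equivalence holds. Beyond that hypothesis, even the unconditional consequence is lost, although the error remains bounded by the overlap. For practice, Theorem \ref{th:smooth} shows that threshold and quantile reliability diagrams assess different hypotheses already in Gaussian regression with freely varying mean and variance.

The necessity statements in Theorems \ref{th:main} and \ref{th:ordinal} concern the class of all rearrangements. A particular forecast with overlap may still enjoy the equivalence, as $\cN(\mu,1)$ does. Theorem \ref{th:smooth} decides this finer question for smooth models. We do not have a corresponding criterion for an arbitrary fixed law of the forecast.

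\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Allen, S., Gavrilopoulos, G., Henzi, A., Kleger, G.-R., and Ziegel, J. (2025). In-sample calibration yields conformal calibration guarantees. arXiv:2503.03841.
\item Arnold, S., Walz, E.-M., Ziegel, J., and Gneiting, T. (2024). Decompositions of the mean continuous ranked probability score. \emph{Electronic Journal of Statistics}, 18. arXiv:2311.14122.
\item Arnold, S. and Ziegel, J. (2025). Isotonic conditional laws. \emph{Bernoulli}, 31. arXiv:2307.09032.
\item Boubel, C. and Juillet, N. (2022). The Markov-quantile process attached to a family of marginals. \emph{Journal de l'\'Ecole polytechnique, Math\'ematiques}, 9. arXiv:1804.10514.
\item Dawid, A. P. (1984). Statistical theory: The prequential approach. \emph{Journal of the Royal Statistical Society, Series A}, 147, 278--292.
\item Gneiting, T., Balabdaoui, F., and Raftery, A. E. (2007). Probabilistic forecasts, calibration and sharpness. \emph{Journal of the Royal Statistical Society, Series B}, 69, 243--268.
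\item Gneiting, T. and Ranjan, R. (2013). Combining predictive distributions. \emph{Electronic Journal of Statistics}, 7, 1747--1782.
\item Gneiting, T. and Resin, J. (2023). Regression diagnostics meets forecast evaluation: Conditional calibration, reliability diagrams, and coefficient of determination. \emph{Electronic Journal of Statistics}, 17, 3226--3286. arXiv:2108.03210.
\item Henzi, A., Ziegel, J. F., and Gneiting, T. (2021). Isotonic distributional regression. \emph{Journal of the Royal Statistical Society, Series B}, 83, 963--993.
\item Kac, M. and Slepian, D. (1959). Large excursions of Gaussian processes. \emph{Annals of Mathematical Statistics}, 30, 1215--1228.
\item Mason, S. J., Galpin, J. S., Goddard, L., Graham, N. E., and Rajaratnam, B. (2007). Conditional exceedance probabilities. \emph{Monthly Weather Review}, 135, 363--372.
\item Resin, J., Yang, L., and Gneiting, T. (2026). Hierarchies of calibration: Classification meets regression. arXiv:2606.03245.
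\end{list}

\appendix

\section{Rearrangements of random homeomorphisms} \label{app:lemma}

We begin with an elementary fact.

\begin{lemma} \label{le:gap}
If $\xi_1 < \xi_2 < \xi_3$ almost surely, then the set $N = \{x : \Q(\xi_1 < x < \xi_3) = 0\}$ is closed and $\Q(\xi_2 \in N) = 0$.
\end{lemma}

\begin{proof}
By Fatou's lemma, $x \mapsto \Q(\xi_1 < x < \xi_3)$ is lower semicontinuous, so $N$ is closed. Almost surely, the open interval $(\xi_1,\xi_3)$ misses a fixed countable dense subset of $N$, and then it misses $N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:move}]
We use throughout that $R(w,s) \leq x$ if, and only if, $w \leq H(s,x)$. For $x < x'$ in $\cX$ with midpoint $y$, let
\[
T_{x,x'} = \{s \in \cS : \Q(x < X_s < x') = 0\}.
\]
Lemma \ref{le:gap}, applied to $X^{-1}_x < X^{-1}_y < X^{-1}_{x'}$, gives
\begin{equation} \label{eq:T}
\Q(X^{-1}_y \in T_{x,x'}) = 0.
\end{equation}

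\emph{Step 1: Choice of the constants.} The measure $\kappa$ has no atoms, since an atom at $s$ would give $\Q(X_s = x) \geq \kappa(\{s\}) > 0$ for every $x \in J$. By \eqref{eq:T}, $\kappa(T_{x,x'}) = 0$ for all rational $x < x'$ in $J$. So there is a point $s_* \in \cS$ in the support of $\kappa$ such that $\cL(X_{s_*})$ charges every nonempty open subinterval of $J$.

Choose $x_0 < x_1 < x_2 < x_3$ in $J$ that are not atoms of this law. The numbers $H(s_*,x_i)$ are strictly increasing in $i$, and each $H(\cdot,x_i)$ is continuous at $s_*$ because $X$ has continuous paths. Hence there are $s_0 < s_* < s_1$ in $\cS$ and positive numbers $w_0$, $w_1$, and $c$ such that
\[
H(s,x_0) < w_0 < w_0 + c < H(s,x_1) \leq H(s,x_2) < w_1 - c < w_1 < H(s,x_3)
\]
for $s \in [s_0,s_1]$. Then $c < \frac12$ and $0 < \eta \leq c$, which proves part (a). Furthermore,
\begin{equation} \label{eq:inJ}
R(w,s) \in [x_0,x_3] \subset J \quad \text{for } w \in [w_0,w_1] \text{ and } s \in [s_0,s_1].
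\end{equation}

\emph{Step 2: Strict monotonicity.} Since $W_s$ is uniform on $(0,1)$, the variable $\tilde X_s$ takes values in $\cX$ and has the law of $X_s$. The points $s_0$ and $s_1$ divide $\cS$ into three relatively closed intervals. Let $s < s'$ lie in one of them, and put
\[
g(x) = \Q(X_s < x < X_{s'}) = H(s,x-) - H(s',x).
\]
Fix a path and let $x = \tilde X_{s'}$. We claim that $W_s - W_{s'} \leq g(x)/2$. This is trivial if $W_s = W_{s'}$. Otherwise, $s,s' \in [s_0,s_1]$ and the path stays in $[w_0,w_1]$. Then $x \in J$ by \eqref{eq:inJ}, and
\[
g(x) = \Q(s < X^{-1}_x < s') \geq \kappa((s,s')) \geq 2 \, (k(s') - k(s)) \geq 2 \, (W_s - W_{s'}).
\]
The claim yields
\[
H(s,x-) = H(s',x) + g(x) \geq W_{s'} + g(x) \geq W_s + g(x)/2.
\]
Hence $\tilde X_s \leq \tilde X_{s'}$, with strict inequality if $g(\tilde X_{s'}) > 0$. In particular, all paths are nondecreasing.

If $\tilde X_s = \tilde X_{s'}$, it follows that $g(\tilde X_u) = 0$ at $u = (s+s')/2$. This event has probability zero by Lemma \ref{le:gap}, applied to $X_s < X_u < X_{s'}$. Letting $s$ and $s'$ range over the rationals, we see that almost all paths are strictly increasing.

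\emph{Step 3: Continuity and surjectivity.} Fix $x < x'$ in $\cX$ with midpoint $y$, and let $\tau = \inf\{s \in \cS : \tilde X_s > y\}$, where $\inf \emptyset = \sup \cS$. For $s \in \cS$,
\[
\Q(\tau < s) \leq \Q(\tilde X_s > y) = \Q(X^{-1}_y < s) \leq \Q(\tau \leq s),
\]
so $\tau$ has the law of $X^{-1}_y$. By \eqref{eq:T}, $\tau \in \cS \setminus T_{x,x'}$ almost surely.

Suppose that a path with $\tau = u \in \cS$ takes no value in $[x,x']$. For $s < u < s'$ we then have $\tilde X_s < x$ and $\tilde X_{s'} > x'$, and thus $W_s \leq H(s,x)$ and $W_{s'} > H(s',x')$. As $X$ is continuous and strictly increasing, $H(s,x) \to H(u,x)$ for $s \uparrow u$, and $H(s',x') \to H(u,x'-)$ for $s' \downarrow u$. The continuity of $W$ now gives
\[
H(u,x'-) \leq W_u \leq H(u,x),
\]
which means that $u \in T_{x,x'}$. Therefore, almost every path takes a value in $[x,x']$.

Letting $x$ and $x'$ range over the rationals, we conclude that almost every path has dense range in $\cX$. A strictly increasing map from $\cS$ into $\cX$ with dense range is a homeomorphism onto $\cX$, and part (b) follows.
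\end{proof}

\end{document}
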